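\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{pb}{Problem}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A tight bound on the worst case complexity\\ of Policy Iteration in monotone models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Policy Iteration (PI) is a standard method for solving Markov Decision Processes (MDPs). With $n$ states and $k$ actions per state, the best general bound on its number of steps is $\big(\frac{k}{k-1}+o(1)\big)\frac{k^n}{n}$, due to Hollanders, Gerencs\'er, Delvenne and Jungers. That bound holds whenever the Bellman operators are monotone contractions. We prove a matching lower bound: on such models, the worst case of PI is $\Theta(k^n/n)$, with constants that depend on neither $n$ nor $k$. The same estimate follows for Acyclic Unique Sink Orientations of grids, where for $k=2$ the best published lower bound was $\Omega(2^{n/2})$. Our instances are not MDPs. They show that lowering the order of the bound for MDPs requires more than monotonicity and contraction.
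\end{abstract}

\section{Introduction}

A Markov Decision Process (MDP) describes a system with $n$ states, in each of which a controller picks one of $k$ actions. The action yields a reward and determines the distribution of the next state. A policy fixes one action per state, and the goal is to find, among the $k^n$ policies, one that maximizes the long term reward from every state. Howard's Policy Iteration (PI)~\cite{How60} evaluates the current policy, switches every state at which a better action is available, and repeats. Its correctness rests on the fact that the Bellman operators are monotone contractions. Denardo~\cite{Den67} took this property as the definition of a dynamic program. The resulting class, which we call \emph{monotone models}, contains discounted MDPs as well as their robust and two-player versions.

PI is strongly polynomial on MDPs with a fixed discount factor~\cite{Ye11}. In general it can take exponentially many steps~\cite{Fri09,Fea10,HDJ12}, and Zhong and Ye recently showed that this happens even on deterministic MDPs with two actions per state~\cite{ZY26}. As for upper bounds, Mansour and Singh~\cite{MS99} proved that $O(k^n/n)$ steps suffice, and Hollanders, Gerencs\'er, Delvenne and Jungers~\cite{HGDJ14} sharpened this to $\big(\frac{k}{k-1}+o(1)\big)\frac{k^n}{n}$. Better bounds exist for deterministic MDPs~\cite{G22}, but we know of none for general ones.

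Hollanders et al.\ showed that their bound is attained by \emph{pseudo-PI-sequences}, which need not follow the update rule of PI. They proposed two finer relaxations as routes to a better bound: Acyclic Unique Sink Orientations (AUSOs) and, for $k=2$, the order-regular matrices of Hansen and Zwick~\cite{Han12}. Small cases suggested that these matrices have $O(1.619^n)$ rows. The best published lower bounds that we know for $k=2$ are $\Omega(2^{n/2})$ for AUSOs, by Schurr and Szab\'o~\cite{SS05}, and $\Omega(1.4269^n)$ for order-regular matrices, by Gerencs\'er et al.~\cite{GHDJ17}.

We strengthen the theorem of~\cite{HGDJ14} to a two-sided estimate. Section~\ref{sec:problem} recalls its proof in the setting of monotone models. Section~\ref{sec:cert} gives a condition under which a sequence of policies is an actual run of PI on such a model. In Section~\ref{sec:main} we build runs of length $\Omega(k^n/n)$, uniformly in $n$ and $k$. Section~\ref{sec:relax} deduces that neither proposed relaxation can gain more than a constant factor. We do not lower the constant $\frac{k}{k-1}$, and our lower bound does not apply to MDPs themselves; see Section~\ref{sec:open}.

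The construction borrows several ideas. Storing a counter in states that either oscillate or stand still goes back to~\cite{SS05}. Protecting the two phases of an oscillation by two different states is the idea behind the strong order-regularity of~\cite{GHDJ17}. Our checksum is that of Varshamov and Tenengolts~\cite{VT65}. We also use reflected Gray codes, Elias's prefix-free code~\cite{Eli75} and McShane's extension formula~\cite{McS34}.

\section{Problem statement}\label{sec:problem}

The states are $1,\dots,n$ and the actions are $0,\dots,k-1$, with $k\ge2$. Inequalities between vectors of $\R^n$ are entrywise, and $|x|_+=\max\{0,x(1),\dots,x(n)\}$.

\begin{defi}[Monotone model]
A \emph{monotone model} consists of a number $\gamma\in[0,1)$ and, for each state $s$ and action $a$, a function $Q_{s,a}:\R^n\to\R$ such that
\begin{equation}\label{eq:model}
Q_{s,a}(v')-Q_{s,a}(v)\le\gamma\,|v'-v|_+\qquad\text{for all }v,v'\in\R^n.
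\end{equation}
Equivalently, $Q_{s,a}$ is nondecreasing and $\gamma$-Lipschitz for the maximum norm. A \emph{policy} $\pi$ assigns an action to each state. Its \emph{value} $v^\pi$ is the unique fixed point of the contraction $Q_\pi:v\mapsto(Q_{s,\pi(s)}(v))_s$. We write $\pi\preceq\pi'$ if $v^\pi\le v^{\pi'}$, and $\pi\prec\pi'$ if in addition $v^\pi\neq v^{\pi'}$.
\end{defi}

A discounted MDP is the case $Q_{s,a}(v)=r(s,a)+\gamma\sum_{s'}p(s'\mid s,a)v(s')$. Iterating $Q_\pi$ gives the comparison principle
\begin{equation}\label{eq:comp}
Q_\pi v\ge v\ \Longrightarrow\ v^\pi\ge Q_\pi v,\qquad\qquad
Q_\pi v\le v\ \Longrightarrow\ v^\pi\le Q_\pi v.
\end{equation}

\begin{defi}[Policy Iteration]
The \emph{advantage} of $a$ at $s$ under $\pi$ is $g^\pi(s,a)=Q_{s,a}(v^\pi)-v^\pi(s)$, and $a$ is \emph{improving} if its advantage is positive. A step of \emph{Greedy PI} switches every state that has an improving action to one such action. \emph{Howard's rule} picks one of largest advantage. The policies visited until no improving action remains form a \emph{PI-sequence}. The model is \emph{tie-free} if $g^\pi(s,a)\ne0$ whenever $a\ne\pi(s)$.
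\end{defi}

By~\eqref{eq:comp}, switching a nonempty set of states to improving actions leads from $\pi$ to some $\pi'\succ\pi$, and a policy with no improving action is optimal.

\begin{pb}
Determine the largest length $N(n,k)$ of a PI-sequence in a monotone model with $n$ states and $k$ actions.
\end{pb}

The next two lemmas are the versions for monotone models of the properties used in~\cite{MS99,HGDJ14}.

\begin{lem}\label{lem:max}
Let $\pi\prec\pi'$ and let $s$ maximize $v^{\pi'}-v^\pi$. Then the action $\pi'(s)$, and every action improving at $s$ under $\pi'$, is improving at $s$ under $\pi$.
\end{lem}

\begin{proof}
We have $v^{\pi'}(s)-v^\pi(s)=|v^{\pi'}-v^\pi|_+>0$. So~\eqref{eq:model} gives $g^{\pi'}(s,a)<g^\pi(s,a)$ for all $a$.
\end{proof}

\begin{lem}[Jumping]\label{lem:jump}
If a step of Greedy PI from $\pi$ to $\pi'$ switches $d$ states, then at least $d$ policies $\sigma$ satisfy $\pi\prec\sigma\preceq\pi'$.
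\end{lem}

\begin{proof}
List the switched states as $s_1,\dots,s_d$ by nondecreasing $\delta=v^{\pi'}-v^\pi$. Let $\sigma$ be obtained from $\pi$ by making only the first $r\ge1$ switches, so that $\sigma\succ\pi$. Put $v(s)=\min\{v^\pi(s)+\delta(s_r),\,v^{\pi'}(s)\}$. At each state, either $\sigma(s)=\pi'(s)$ and $v(s)=v^{\pi'}(s)$, or $\sigma(s)=\pi(s)$ and $v(s)=v^\pi(s)+\delta(s_r)$. In both cases~\eqref{eq:model} gives $Q_{s,\sigma(s)}(v)\le v(s)$. Hence $v^\sigma\le v\le v^{\pi'}$.
\end{proof}

\begin{prop}[After~\cite{MS99,HGDJ14}]\label{prop:upper}
We have $N(n,k)\le 7\,k^n/n$, and $N(n,k)\le\big(\frac{k}{k-1}+o(1)\big)\frac{k^n}{n}$ as $n\to\infty$.
\end{prop}

\begin{proof}
The \emph{index} of a policy is the vector of $\{0,\dots,k-1\}^n$ that counts the improving actions at each state. By Lemma~\ref{lem:max}, the policies of a PI-sequence have distinct indices. The sets of policies given by Lemma~\ref{lem:jump} for different steps are disjoint, so for $\theta>0$ at most $k^n/\theta$ steps switch $\theta$ states or more. Therefore
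\[
N(n,k)\le\frac{k^n}{\theta}+k^n\,\Pr\big[\mathrm{Bin}\big(n,\tfrac{k-1}{k}\big)<\theta\big].
\]
By Hoeffding's inequality, the probability is at most $e^{-n/8}\le3/n$ for $\theta=n/4$, and at most $n^{-2}$ for $\theta=\frac{k-1}{k}n-\sqrt{n\ln n}$.
\end{proof}

\section{A certificate for PI-sequences}\label{sec:cert}

Lemma~\ref{lem:max} has a converse, which lets us design the run first and the model afterwards. In the following definition, $F_i(s)$ stands for the current action together with the improving ones.

\begin{defi}[Certified sequence]\label{def:cert}
A \emph{certified sequence of length $m$} consists of policies $\pi_0,\dots,\pi_m$ and, for each $i<m$ and each state $s$, a set of actions $F_i(s)$ and a tuple of reals $u_i(s)$, called the \emph{potential}. All tuples have the same length and are compared lexicographically. A state $s$ is a \emph{witness} for $(i,j)$ if
\[
F_j(s)\subseteq F_i(s)\setminus\{\pi_i(s)\}.
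\]
We require two conditions.
\begin{itemize}
\item[(C1)] $F_i(s)$ contains $\pi_i(s)$ and $\pi_{i+1}(s)$. If these are equal, it contains nothing else.
\item[(C2)] For all $i<j<m$, every state that maximizes $u_j-u_i$ is a witness for $(i,j)$.
\end{itemize}
\end{defi}

\begin{prop}\label{prop:real}
For every certified sequence of length $m$, there is a tie-free monotone model on which Howard's rule, started at $\pi_0$, visits the $m$ distinct policies $\pi_0,\dots,\pi_{m-1}$ in this order.
\end{prop}

\begin{proof}
Replace each tuple $(x_0,x_1,\dots)$ by $\sum_r\varepsilon^rx_r$. For small $\varepsilon>0$ this preserves the maximizers in (C2), so we may assume $u_i\in\R^n$. Put $v_i(s)=u_i(s)+iM$, with $M$ so large that $v_i(s)$ increases strictly with $i$ for every $s$. Define
\[
g_i(s,a)=\begin{cases}
0&\text{if }a=\pi_i(s),\\
2\cdot3^{-i}&\text{if }a=\pi_{i+1}(s)\ne\pi_i(s),\\
3^{-i}&\text{for the other }a\in F_i(s),\\
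-3^{i}&\text{if }a\notin F_i(s).
\end{cases}
\]
If $i<j$ and $s$ is a witness for $(i,j)$, then $g_j(s,a)<g_i(s,a)$ for every $a$. Indeed, $g_j(s,a)\le2\cdot3^{-j}<3^{-i}\le g_i(s,a)$ when $a\in F_j(s)$, and $g_j(s,a)=-3^j<-3^i\le g_i(s,a)$ otherwise.

Let $y_i(s,a)=v_i(s)+\eta\,g_i(s,a)$. For small $\eta>0$ and all $i<j$, $s$ and $a$,
\[
0<y_j(s,a)-y_i(s,a)<|v_j-v_i|_+ .
\]
The second inequality follows from (C2) when $s$ maximizes $v_j-v_i$, and from the smallness of $\eta$ otherwise. Choose $\gamma<1$ so that these finitely many inequalities survive when the right side is multiplied by $\gamma$, and set
\[
Q_{s,a}(v)=\min_{0\le i<m}\big\{y_i(s,a)+\gamma\,|v-v_i|_+\big\}.
\]
Since $|\cdot|_+$ is subadditive, \eqref{eq:model} holds. The inequalities above give $Q_{s,a}(v_j)=y_j(s,a)$. So $v_j$ is the value of $\pi_j$, and its advantages are $\eta\,g_j$. By (C1), Howard's rule leads from $\pi_j$ to $\pi_{j+1}$. For $j+1<m$ these two policies differ at any witness for $(j,j+1)$.

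To remove ties, add a constant $\xi_{s,a}$ to each $Q_{s,a}$. Values depend continuously on $\xi$, and the run is determined by strict inequalities, so it is unchanged for small $\xi$. If $a\neq\pi(s)$, then $v^\pi$ does not depend on $\xi_{s,a}$, so the equation $g^\pi(s,a)=0$ determines $\xi_{s,a}$ from the other constants. Ties therefore occur only for a null set of $\xi$.
\end{proof}

As a first example, we describe a counter on $C$ states that uses $2q\le k$ actions, where $q\ge1$. For an integer $t\ge0$ and $1\le s\le C$, let $t_s=\lfloor t/q^{C-s}\rfloor\bmod q$. For $t<q^C$ these are the base $q$ digits of $t$. A \emph{sweep} of $s$ is a maximal interval of values of $t$ on which $\lfloor t/q^{C-s+1}\rfloor$ is constant. Let $a_t(s)=q-1-t_s$ if this constant is even, and $a_t(s)=t_s$ if it is odd. Thus $a_t(s)$ runs monotonically through $\{0,\dots,q-1\}$ during each sweep, and does not move when a new sweep begins. Put
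\begin{align*}
\sigma_t(s)&=2a_t(s)+(t\bmod2),\\
G_t(s)&=\big\{2a_{t'}(s),\ 2a_{t'}(s)+1\ :\ t'\ge t\text{ in the same sweep of }s\text{ as }t\big\},\\
\kappa_t(s)&=(t_1,\dots,t_{s-1},2t_s,0,\dots,0)\in\R^C.
\end{align*}

\begin{lem}[Counter]\label{lem:counter}
The policies $\sigma_t$, sets $G_t$ and potentials $\kappa_t$ form a certified sequence of length $q^C$. For $t<t'<q^C$, the only maximizer of $\kappa_{t'}-\kappa_t$ is the first state $s$ with $t_s\ne t'_s$.
\end{lem}

\begin{proof}
Both $\sigma_t(s)$ and $\sigma_{t+1}(s)$ lie in $G_t(s)$, and their parities differ. This gives (C1). Now let $s$ be as in the statement and $e=t'_s-t_s>0$. The first $s-1$ entries of $\kappa_{t'}-\kappa_t$ vanish at every state. The next entry is $0$ at states before $s$, $2e$ at $s$, and $e$ after $s$. So $s$ is the only maximizer. It is a witness because $t$ and $t'$ lie in the same sweep of $s$ and $a_t(s)\neq a_{t'}(s)$.
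\end{proof}

\section{Main result: a matching lower bound on PI}\label{sec:main}

\begin{thm}\label{thm:main}
For all $n\ge1$ and $k\ge2$,
\[
2^{-451}\cdot\frac{k^n}{n}\ \le\ N(n,k)\ \le\ 7\cdot\frac{k^n}{n}.
\]
The lower bound is achieved by Howard's rule on a tie-free model.
\end{thm}

The upper bound is Proposition~\ref{prop:upper}. By Proposition~\ref{prop:real}, it remains to build a long certified sequence. We make no attempt to optimize the constant. Set
\[
C=150,\qquad b=\lfloor k/2\rfloor,\qquad q=\max\{1,\lfloor k/4\rfloor\}\ge k/8,\qquad L=\{0,\dots,b-1\}.
\]
If $n\le C$, the counter on $n$ states has length $q^n\ge 8^{-C}k^n$, which is enough. So let $D=n-C\ge1$.

The counter loses a factor of two at every state. To avoid this, we let neighboring states share information. A nondecreasing integer word $(X_0,\dots,X_D)$ is stored by making state $s$ oscillate between $X_{s-1}$ and $X_s$ modulo $k$. If two words have the same sum, then the lexicographically later one is first above the earlier one and then below it. The crossing provides a witness for each phase of the oscillation. For instance, with $k=2$ the word $(0,0,1,2,2)$ gives the policies $0010$ and $0100$, and the later word $(0,1,1,1,2)$ gives $0111$ and $1110$. The witnesses are states $2$ and $3$. Fixing the sum costs only a factor $D+1$.

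To move from one word to the next, we traverse the tree of prefixes. While we are at a prefix, its length and the sum that remains to be produced are recorded in states that the prefix does not use. Long records are needed only for short prefixes, so a constant number of extra states suffices. At each complete word we run the counter on these extra states, which makes the loss independent of $k$.

\subsection*{Words and labels}

A \emph{word} of \emph{depth} $d\in\{0,\dots,D\}$ is an integer sequence $X=(X_0,\dots,X_d)$ with all increments $X_r-X_{r-1}$ in $\{0,\dots,k-1\}$. Its \emph{height} is $\ell=D-d$. It is \emph{flat} if $d\ge1$ and $X_d=X_{d-1}$. For a word of depth $D$, the sum of the entries modulo $D+1$ depends only on the increments. Let $\rho\in\{0,\dots,D\}$ be a most frequent residue among the $k^D$ choices of increments. A \emph{codeword} is a word of depth $D$ with sum $\rho$. Adjusting $X_0$ shows that there are at least $k^D/(D+1)$ codewords.

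The \emph{deficit} of a word is
\[
c(X)=\rho-(X_0+\dots+X_d)-\ell X_d .
\]
Appending the entry $X_d+h$ lowers the deficit by $h\ell$. Call $X$ \emph{live} if $0\le c(X)\le(k-1)\ell(\ell+1)/2$. Every prefix of a codeword is live. Consider the finite forest whose roots are the live words of depth $0$, in which each live word of positive height has its $k$ one-entry extensions as children, and all other words are leaves. It contains all codewords. Each of its words is live or has a live parent, so
\begin{equation}\label{eq:deficit}
|c(X)|\le(k-1)(\ell+1)^2\le 2b(\ell+1)^2 .
\end{equation}

Traverse the forest depth first, taking roots and children in increasing order; we regard the roots as siblings. At each word we spend two time units on arrival, with \emph{phases} $0,1$, and two more after its children have been treated, with phases $2,3$. There is one exception. At a codeword, the time of phase $0$ is replaced by $T+1$ consecutive times of phase $\star$, with \emph{counter values} $t=0,\dots,T$, where
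\[
T=(q-1)q^{C-1}.
\]
Note that $T$ is even and $T+1\ge q^C/2$. Number the times $0,\dots,m$, and let $X^i$ be the word at time $i$ and $d_i$ its depth. Then
\begin{equation}\label{eq:length}
m\ \ge\ \frac{k^D}{D+1}\cdot\frac{q^C}{2}\ \ge\ 2^{-451}\cdot\frac{k^n}{n}.
\end{equation}
If $i$ is even, then $X^{i+1}=X^i$. In general $X^{i+1}$ is $X^i$, its parent, its next sibling, or its first child, which is flat. \emph{Step} $i$ goes from time $i$ to time $i+1$. It is a \emph{counter step} if both times have phase $\star$.

The \emph{label} $\lambda_i$ consists of the phase of time $i$, the height of $X^i$, whether $X^i$ is flat, and the quotient $\lfloor c(X^i)/b\rfloor$. Its \emph{bank} is $0$ for the phases $0,2,\star$ and $1$ for the phases $1,3$. The labels at the two ends of a step are equal for a counter step, and have different banks otherwise.

By~\eqref{eq:deficit}, at most $50(\ell+1)^2$ labels have height $\ell$. Number the labels $1,2,\dots$ by nondecreasing height. Encode these numbers in Elias's binary prefix-free code, which spends $2\lfloor\log_2x\rfloor+1$ bits on $x$. A label of height $\ell$ receives at most $13+6\log_2(\ell+1)$ bits. We reserve for the $r$th bit the \emph{group} of states $n-4r+1,\dots,n-4r+4$. If $\lambda_i$ has bank $\mu$ and bits $x_1,\dots,x_\nu$, the set of states \emph{marked} at time $i$ is
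\[
A_i=\{\,n-4r+1+2\mu+x_r\ :\ 1\le r\le\nu\,\}.
\]
Labels with different banks mark disjoint sets. Since $24\log_2x\le x+90$ for $x\ge1$, we have $4\nu\le\ell+143$. As $n=d_i+\ell+150$, it follows that
\begin{equation}\label{eq:room}
\text{every state in a group used by $\lambda_i$ is at least $d_i+4$.}
\end{equation}

\begin{lem}[Different labels]\label{lem:diff}
If $\lambda_i\notin\{\lambda_j,\lambda_{j+1}\}$, then $A_i\setminus(A_j\cup A_{j+1})$ contains a state $z\ge\max\{d_i,d_j\}+3$.
\end{lem}

\begin{proof}
The set $\{\lambda_j,\lambda_{j+1}\}$ has at most one element with the same bank as $\lambda_i$. If it has one, let $r$ be the first position at which its code differs from that of $\lambda_i$. This position exists in both codes, as neither is a prefix of the other. Otherwise let $r=1$. The state $z$ of $A_i$ in group $r$ is outside $A_j\cup A_{j+1}$. Group $r$ is used by $\lambda_i$ and by one of $\lambda_j,\lambda_{j+1}$, so the bound on $z$ follows from~\eqref{eq:room} and $d_{j+1}\ge d_j-1$.
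\end{proof}

\begin{lem}[Equal labels]\label{lem:equal}
Let $i<j<m$ and suppose that $X^j_r\ge X^i_r$ for all $r\le\min\{d_i,d_j\}$. If $\lambda_i=\lambda_{j'}$ for some $j'\in\{j,j+1\}$, then one of the following holds:
\begin{itemize}
\item[(a)] the phase of $\lambda_i$ is not $\star$, and $c(X^{j'})\bmod b<c(X^i)\bmod b$;
\item[(b)] times $i$ and $j$ both have phase $\star$, at the same codeword.
\end{itemize}
\end{lem}

\begin{proof}
The words $X^i$ and $X^{j'}$ have the same depth, and we claim that $X^{j'}\ge X^i$ entrywise. This is immediate if $X^{j'}$ is $X^j$, its parent or its next sibling. If it is the first child of $X^j$, then it is flat, hence so is $X^i$, and the inequality extends to the last entry.

If $X^{j'}=X^i$, then one phase occurs twice at this word, so it is $\star$. Since $i<j\le j'$, we get (b). Otherwise $c(X^{j'})<c(X^i)$. The two words are then not both codewords, so the phase is not $\star$. The two deficits have the same quotient by $b$, and (a) follows.
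\end{proof}

\subsection*{Policies and improvement sets}

We first define $\pi_i$ on the states that store a word.
\begin{itemize}
\item If $i$ is odd, let $\pi_i(s)=X^i_s\bmod k$ for $s\le d_i$.
\item If $i$ is even, let $\pi_i(s)=Y_{s-1}\bmod k$ whenever $Y\in\{X^{i-1},X^i\}$ has depth at least $s$, where $X^{-1}=X^0$. This is unambiguous, because consecutive words agree at all indices below the smaller depth.
\end{itemize}
The remaining states are \emph{free} at time $i$. Let $o_i(s)=b$ for $s\in A_i$, and $o_i(s)=0$ otherwise.
\begin{itemize}
\item If the phase is not $\star$, a free state takes the action $b+(c(X^i)\bmod b)$ if it is marked, and $0$ if not.
\item If the phase is $\star$ and the counter value is $t$, let $\pi_i(s)=o_i(s)+\sigma_t(s-D)$ for $s>D$.
\end{itemize}
If $q\ge2$ then $2q\le b$, and if $q=1$ then $T=0$ and $\sigma_0=0$. So a free state has its action in $L$ when unmarked, and in $\{b,\dots,2b-1\}$ when marked. Every state $s\ge d_i+2$ is free at both ends of step $i$.

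For $i<m$, with $t$ the counter value at time $i$ where relevant, set
\[
F_i(s)=\begin{cases}
\{X^i_{s-1},X^i_{s-1}+1,\dots,X^i_s\}\bmod k&\text{if }s\le d_i,\\
\{a:0\le a<o_i(s)\}\cup\big(o_i(s)+G_t(s-D)\big)&\text{if $s>d_i$ and $i$ is a counter step},\\
\{0,1,\dots,\max(\pi_i(s),\pi_{i+1}(s))\}&\text{otherwise.}
\end{cases}
\]

Let us check (C1). In the first line, $\pi_i(s)$ and $\pi_{i+1}(s)$ are the residues of the two endpoints of an interval of at most $k$ integers. The second line is covered by Lemma~\ref{lem:counter}. In the third line, the odd one of the times $i,i+1$ has phase $1$ or $3$, and $s$ is free at that time. If $s$ is unmarked there, its action is $0$, so $\pi_i(s)=\pi_{i+1}(s)$ forces $F_i(s)=\{0\}$. If it is marked there, then it is free and unmarked at the other end of the step, so $\pi_i(s)\ne\pi_{i+1}(s)$.

If $s\in A_i$, then $L\subseteq F_i(s)\setminus\{\pi_i(s)\}$. If $s\ge d_j+2$ and $s\notin A_j\cup A_{j+1}$, then $F_j(s)\subseteq L$. Hence
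\begin{equation}\label{eq:mark}
\text{every state $s\ge d_j+2$ of $A_i\setminus(A_j\cup A_{j+1})$ is a witness for $(i,j)$.}
\end{equation}

\subsection*{Potentials}

Let $K$ exceed the absolute value of every entry of every word in the forest. Let $\tau_i=1/(3+x)$, where $x$ is the number of steps before step $i$ that are not counter steps. Define
\[
w_i(s)=\begin{cases}-1&\text{if }s\in A_i,\\ \phantom{-}1&\text{otherwise,}\end{cases}
\qquad\qquad
w'_i(s)=\begin{cases}0&\text{if }s\in A_{i+1}\setminus A_i,\\ w_i(s)&\text{otherwise.}\end{cases}
\]
Let $p_i(s)$ be the tuple indexed by $r=0,\dots,D+2$ with $p_i(s)_r=0$ for $r\ge s$ and, for $r<s$,
\[
p_i(s)_r=\begin{cases}
X^i_r&\text{if }r<d_i,\\
X^i_r+\tau_i\,w_i(s)&\text{if }r=d_i,\\
K\,w_i(s)&\text{if }r=d_i+1,\\
K\,w'_i(s)&\text{if }r\ge d_i+2.
\end{cases}
\]
Let $\hat\kappa_i(s)=\kappa_t(s-D)$ if $s>D$ and time $i$ has phase $\star$ with counter value $t$, and let $\hat\kappa_i(s)=0\in\R^C$ otherwise. The potential is the concatenation
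\[
u_i(s)=\big(\,p_i(s),\ \hat\kappa_i(s),\ (-\tfrac12)^i\,s\,\big).
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In view of~\eqref{eq:length}, it only remains to check (C2). Fix $i<j<m$. Put $d=\min\{d_i,d_j\}$, $e_r=X^j_r-X^i_r$ for $0\le r\le d$, and $P=p_j-p_i$. Every maximizer of $u_j-u_i$ maximizes $P$. By the order of the traversal, the first nonzero $e_r$, if there is one, is positive.

\textbf{The words cross.} Suppose that some $e_r$ is negative. Let $\beta$ be the first such index, and let $\alpha-1$ be the last index $r<\beta$ with $e_r>0$. Then $1\le\alpha\le\beta\le d$. For $s\le\beta$ we have $P(s)=(e_0,\dots,e_{s-1},0,\dots,0)$. For $s>\beta$, the tuple $P(s)$ begins with $e_0,\dots,e_{\beta-1}$, and its next entry is at most $-1+\tau_i+\tau_j<0$. So the maximizers of $P$ are $\alpha,\dots,\beta$. Both $\hat\kappa_i$ and $\hat\kappa_j$ vanish on these states. The last entry of $u_j-u_i$ then selects $\alpha$ if $i$ is even, and $\beta$ if $i$ is odd.

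Since $e_{\alpha-1}\ge1$, $e_\alpha\le0$, $e_{\beta-1}\ge0$ and $e_\beta\le-1$, we have
\[
[X^j_{\alpha-1},X^j_\alpha]\subseteq[X^i_{\alpha-1}+1,\,X^i_\alpha],
\qquad
[X^j_{\beta-1},X^j_\beta]\subseteq[X^i_{\beta-1},\,X^i_\beta-1].
\]
Reduction modulo $k$ is injective on the integers of $[X^i_{s-1},X^i_s]$, and $\pi_i(s)$ is the residue of the left endpoint for even $i$ and of the right endpoint for odd $i$. So the selected state is a witness.

From now on we assume that $e_r\ge0$ for all $r\le d$.

\emph{Claim.} Let $z\in A_i\setminus A_j$, and let $R$ be an integer with $d_i\le R\le D+2$ and $R<z$. Suppose that $z\notin A_{j+1}$ or $R\le d_j+1$. Then every maximizer $s$ of $P$ satisfies $s>R$ and $s\in A_i$. If $R\ge d_j+2$, it also satisfies $s\notin A_j\cup A_{j+1}$.

To prove this, fix $r\le R$. Among the states $s>r$, the state $z$ minimizes $p_i(s)_r$, because $w_i(z)=w'_i(z)=-1$. It also maximizes $p_j(s)_r$, because $w_j(z)=1$, and $w'_j(z)=1$ if $r\ge d_j+2$. Moreover:
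\begin{itemize}
\item for $r<d$ we have $P(z)_r=e_r\ge0$;
\item for $r=d$ we have $P(z)_r\ge e_d+\min\{\tau_i,\tau_j\}>0$;
\item for $r>d$, one of $p_j(z)_r$ and $-p_i(z)_r$ equals $K$ and the other exceeds $-K$, so $P(z)_r>0$.
\end{itemize}
Since $P(s)_r=0$ for $s\le r$, the state $z$ maximizes each of the entries $0,\dots,R$ of $P$ over all states. A lexicographic maximizer $s$ must therefore agree with $z$ in these entries. Entry $R$ is positive, so $s>R$. It follows that $p_i(s)_r=p_i(z)_r$ and $p_j(s)_r=p_j(z)_r$ for all $r\le R$. Taking $r=d_i$ gives $s\in A_i$. If $R\ge d_j+2$, taking $r=d_j+2$ gives $w'_j(s)=1$. This proves the Claim.

\textbf{Different labels.} Suppose that $\lambda_i\notin\{\lambda_j,\lambda_{j+1}\}$. Apply the Claim with the state $z$ of Lemma~\ref{lem:diff} and $R=\max\{d_i,d_j\}+2$. By~\eqref{eq:mark}, every maximizer is a witness.

\textbf{Equal labels at different words.} Suppose that case (a) of Lemma~\ref{lem:equal} holds. Then neither $i$ nor $j$ is a counter step. We first show that every maximizer of $P$ lies in $A_i$. If $j'=j+1$, then $A_i$ and $A_j$ are disjoint and $d_i=d_{j+1}\le d_j+1$, so the Claim applies with $R=d_i$ and any $z\in A_i$. If $j'=j$, then $d_i=d_j=d$ and $w_i=w_j$. The entries of index below $d$ are maximal at every state $s>d$. Entry $d$ is $0$ for $s\le d$ and $e_d-(\tau_i-\tau_j)w_i(s)$ for $s>d$. Since $\tau_i>\tau_j$, it is maximal exactly on $A_i$.

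Now let $s\in A_i=A_{j'}$. This state is free and unmarked at the end of step $j$ other than $j'$, so $F_j(s)=\{0,\dots,\pi_{j'}(s)\}$. By (a) we have $\pi_{j'}(s)<\pi_i(s)$, and $F_i(s)\supseteq\{0,\dots,\pi_i(s)\}$. So $s$ is a witness.

\textbf{The same codeword.} Finally, suppose that case (b) holds, with counter values $t<t'\le T$. Then $i$ is a counter step, $\tau_i=\tau_j$ and $A_i=A_{i+1}=A_j$. If $t'<T$, then $j$ is a counter step too and $P=0$. The maximizer of $\hat\kappa_j-\hat\kappa_i$ is $D+r$, where $r$ is the first position at which the digits of $t$ and $t'$ differ. It is a witness by Lemma~\ref{lem:counter}, since $o_i=o_j$.

If $t'=T$, then $w'_j\le w'_i$, so no entry of $P$ is positive at any state, while $P(D+1)=0$. The leading digits of $t$ and $T$ differ, so $D+1$ is the only maximizer of $u_j-u_i$. By~\eqref{eq:room}, this state is unmarked at times $i$, $j$ and $j+1$. As $\sigma_T(1)=0$, we get $F_j(D+1)=\{0\}$. On the other hand $0\in G_t(1)$ and $\sigma_t(1)\ge2$. So $D+1$ is a witness.

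These cases cover all pairs $(i,j)$. The sequence is certified, and Proposition~\ref{prop:real} completes the proof.
\end{proof}

\section{The bound is tight for the finer relaxations}\label{sec:relax}

The \emph{grid} is the graph on the $k^n$ policies in which two policies are adjacent if they differ at one state. A \emph{subgrid} restricts each state to a nonempty set of actions. An AUSO is an acyclic orientation of the grid in which every subgrid has a unique sink~\cite{SW01,GMR08}. Greedy PI runs on an AUSO by treating outgoing edges as improving actions. For $k=2$ it is the Bottom Antipodal algorithm of~\cite{SS05}.

\begin{cor}
The longest run of Greedy PI on an AUSO of the grid has length between $2^{-451}k^n/n$ and $7\,k^n/n$.
\end{cor}

\begin{proof}
Take the tie-free model of Theorem~\ref{thm:main}. By~\eqref{eq:comp}, a single switch leads to a strictly better policy if its advantage is positive, and to a strictly worse one if it is negative. Orient each edge towards the better policy. This orientation is acyclic, so every subgrid has a sink. By~\eqref{eq:comp}, a sink is optimal within its subgrid. Two sinks $\pi,\pi'$ thus have the same value, so $g^\pi(s,\pi'(s))=0$ for all $s$, and $\pi=\pi'$. This gives an AUSO with the required run.

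For the upper bound we use two known facts about unique sink orientations: every subcube has a unique source~\cite{SW01}, and distinct vertices of a grid have distinct indices~\cite{GMR08}. A step from $\pi$ to $\pi'$ starts at the source of the subcube spanned by these two policies. By acyclicity, there is a directed path from $\pi$ to $\pi'$. It has at least one edge per switched state, and the paths of successive steps concatenate without repeating a vertex. The count in Proposition~\ref{prop:upper} now applies.
\end{proof}

A binary matrix with rows $\pi_0,\dots,\pi_{m-1}$ is \emph{order-regular}~\cite{Han12} if for all $i<j$ some column $s$ satisfies $\pi_i(s)\ne\pi_{i+1}(s)=\pi_j(s)=\pi_{j+1}(s)$, where $\pi_m=\pi_{m-1}$. Hansen and Zwick conjectured that the largest number of rows is the Fibonacci number $F_{n+2}$. Gerencs\'er et al.~\cite{GHDJ17} found that it is smaller for $n=7$, which left $F_{n+2}$ as a possible upper bound. It is not one.

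\begin{cor}
There are order-regular matrices with $n$ columns and $\Omega(2^n/n)$ rows.
\end{cor}

\begin{proof}
Take as rows the PI-sequence of Theorem~\ref{thm:main} for $k=2$. For $i<j$, let $s$ be given by Lemma~\ref{lem:max}. Under $\pi_i$, the only improving action at $s$ is $\pi_j(s)$. Under $\pi_j$ there is therefore none. So column $s$ has the required pattern.
\end{proof}

\section{Remaining approaches}\label{sec:open}

The functions built in Proposition~\ref{prop:real} are nonlinear, are given by exponentially many terms, and have a contraction factor that depends on $n$ and $k$. Theorem~\ref{thm:main} therefore leaves open whether PI takes $o(k^n/n)$ steps on MDPs. It does show that such a bound cannot be derived from monotonicity, contraction or the unique sink property alone.

Linearity is the natural further ingredient. In an MDP, the value vectors at which a given action is improving form a half-space, whereas our construction selects improving actions by a periodic rule, through residues modulo $k$. The Holt--Klee condition, mentioned in~\cite{HGDJ14}, is another consequence of linearity that we have not tried to respect. Within monotone models, it remains to determine the leading constant.

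\section{Summary}

Theorem~\ref{thm:main} determines the worst case of Policy Iteration on monotone models up to an absolute constant: it is $\Theta(k^n/n)$ for all $n$ and $k$. The proof combines a converse to the maximum principle (Proposition~\ref{prop:real}) with a traversal of the prefixes of a Varshamov--Tenengolts code. By Section~\ref{sec:relax}, the same order is the truth for Acyclic Unique Sink Orientations, and order-regular matrices cannot give a smaller one.

\end{document}
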